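# What the Sample Margin Guarantees on Unseen Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based softmax losses are trained to separate $k$ fixed classes. In face verification and person re-identification, the prototypes are then discarded and the features are compared on new classes. We determine what the sample margin guarantees for this second task. We assume that features and prototypes are unit vectors, that classes are drawn independently from an arbitrary population, and that the family of feature maps has metric entropy $o(k)$. The verifier may consult up to $k$ held-out classes. Suppose that training reaches sample margin $\gamma\in(0,1]$ with more than $\gamma^{-2}$ samples per class. Then the best true accept rate that can be guaranteed at a vanishing false accept rate, uniformly in the feature dimension as $k\to\infty$, is exactly $1/\lfloor\gamma^{-2}\rfloor$. In particular, the margin guarantees vanishing verification error if and only if $\gamma>1/\sqrt2$. Above this threshold we reach any fixed true accept rate below one at false accept rate $O(1/k)$, an order that is optimal for $\gamma\le\sqrt{2/3}$. This gives one-shot classification among $\Omega(k)$ new classes. The main tool is a geometric theorem: every finite list of unit vectors carries a bounded-degree graph that contains a constant fraction of every large pairing of the list with margin above $1/\sqrt2$.

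## 1 Introduction

SphereFace (Liu et al., 2017), CosFace (Wang et al., 2018) and ArcFace (Deng et al., 2019) learn features by classifying training identities with a margin. Zhou et al. (2022) gave these losses a common objective, *learning towards the largest margins*, and proposed to enlarge the sample margin directly. Their statistical justification is a margin bound for new samples of the training classes (Koltchinskii & Panchenko, 2002; Cao et al., 2019). Their face verification and re-identification experiments, however, concern new classes, which have no prototypes.

The two tasks are not obviously related. The sample margin compares a feature with prototypes, whereas verification compares two features. Even under a large margin, a feature can be closer to features of other classes than to those of its own. So does a large sample margin force the features to be useful on unseen classes, and how large must it be?

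Earlier theory does not settle this question. Jiang et al. (2023) and Alcala et al. (2026) study margin-maximizing configurations of many training classes. Maurer (2008) and Vogel et al. (2018) prove generalization bounds for objectives that already compare pairs. The closest work is that of Galanti et al. (2022), whose model of randomly drawn classes we adopt. Their main bound on the few-shot error among $K$ new classes contains $K$ times a normalized within-class variance, and a complexity term of order $K/\sqrt k$. It is therefore informative when the classes have nearly collapsed and $K=o(\sqrt k)$. Luthra et al. (2026) obtain few-shot bounds from the variance along decision directions. These works analyze the nearest class-center rule, and the bound of Galanti et al. needs no held-out classes. We allow other rules and held-out classes, and in return need only a constant sample margin.

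Under the assumptions stated in the abstract, our contributions are as follows.

- We find the exact asymptotic guarantee of every margin $\gamma\in(0,1]$. A true accept rate tending to $1/\lfloor\gamma^{-2}\rfloor$ is attainable at a polynomially small false accept rate. No procedure can guarantee more at a vanishing false accept rate in all dimensions, even when the class margin is $90^\circ$.
- For $\gamma>1/\sqrt2$ and fixed $\eta>0$, we attain true accept rate $1-\eta-o(1)$ at false accept rate $O(1/k)$. A margin on $k$ classes thus yields one-shot classification among a constant multiple of $k$ new classes.
- We prove that the order $1/k$ is optimal for $1/\sqrt2<\gamma\le\sqrt{2/3}$ and $\eta<1/4$, and that it is unattainable for small margins. Thresholding the cosine similarity cannot guarantee vanishing error for any $\gamma\le\sqrt{2/3}$.

## 2 Measures of Closed-set Separability and Open-set Accuracy

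A *class* is a distribution over inputs, and a *population* is a distribution over classes. The training set consists of $k$ independent classes, with $n_j$ independent samples from class $j$. The number $n_j$ may depend on the class, so imbalance is allowed. A feature map $\phi$ sends an input $x$ to $z=\phi(x)\in\mathbb S^{d-1}$, and $W=(w_1,\dots,w_k)$ consists of unit prototypes. **All proofs are in Appendix A.**

### 2.1 Sample Margin

As in Zhou et al. (2022), the sample margin is
$$\gamma(x,y)=w_y^{\mathrm T}z-\max_{j\ne y}w_j^{\mathrm T}z,$$
and $\gamma_{\min}$ is its minimum over the training set. The class margin is the smallest angle between two prototypes. Let $\hat L_\gamma(\phi,W)$ be the fraction of samples with margin below $\gamma$, computed within each class and averaged over the classes.

A *group* is a finite list of unit vectors. A family of groups $(Z_i)$ is **$\gamma$-separable** if there are unit vectors $w_i$ with
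$$(w_i-w_j)^{\mathrm T}z\ge\gamma\qquad\text{for all } i\ne j \text{ and } z\in Z_i .$$
Draw $k$ independent classes and form a group from the features of $q$ samples of each. Let $Y$ be the least number of groups whose removal leaves a $\gamma$-separable family. The **margin defect** is
$$\Delta_{k,q}(\phi,\gamma)=\mathbb E[Y]/k .$$

Training controls this quantity. Call a finite set $\Psi$ of feature maps an *$\varepsilon$-cover* of a family $\Phi$ if every $\phi\in\Phi$ has some $\psi\in\Psi$ with $\sup_x\|\phi(x)-\psi(x)\|\le\varepsilon$. By *metric entropy $o(k)$* we mean that covers with $\log|\Psi|=o(k)$ exist for every fixed $\varepsilon>0$.

**Lemma 2.1.** *Fix $\gamma>0$, $\delta\in(0,1)$ and an $\varepsilon$-cover $\Psi$ of $\Phi$, and suppose that every class supplies at least $q$ samples. With probability at least $1-\delta$ over the training set, all $\phi\in\Phi$ and all unit prototypes $W$ satisfy*
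$$\Delta_{k,q}(\phi,\gamma)\le q\,\hat L_{\gamma+4\varepsilon}(\phi,W)+\sqrt{\frac{\log(|\Psi|/\delta)}{2k}} .$$

The prototypes contribute no complexity term. The first term is controlled by the usual losses. For instance, under CosFace with scale $s$ and additive margin $m_3$, a sample with margin below $\gamma$ has loss at least $\log(1+e^{s(m_3-\gamma)})$.

### 2.2 True and False Accept Rates

A *verifier* accepts or rejects a query pair of features $(z,z')$. It may use randomness and a *cohort*, which consists of samples from further independent classes that were not used to choose $\phi$. Cohorts are common in biometrics (Auckenthaler et al., 2000; Wolf et al., 2009).

The **true accept rate** (TAR) is the probability of acceptance when the query consists of two independent samples of one fresh class. The **false accept rate** (FAR) is that probability when the query consists of one sample from each of two independent fresh classes. Both rates are averaged over the cohort and the verifier's randomness.

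## 3 From the Sample Margin to Unseen Classes

The verifiers in this section do not use the prototypes. Their bounds hold for every dimension, population and feature map. The margin enters only through the bounds on TAR.

### 3.1 Arbitrary Margins

The first verifier removes the directions that a feature shares with many other classes. It is a thresholded form of matching pursuit (Mallat & Zhang, 1993), analyzed with a perceptron-style potential (Novikoff, 1962).

**Residual Verifier.** Fix $\theta>0$, and let $y_1,\dots,y_n$ be features of single samples from $n$ cohort classes. Put $r_0(z)=z$. For $t=1,\dots,n$, define
$$u_t=r_{t-1}(y_t),\qquad r_t(z)=r_{t-1}(z)-\theta u_t\,\mathbb 1\{u_t^{\mathrm T}r_{t-1}(z)\ge\theta\}.$$
Choose $t$ uniformly from $\{0,\dots,n-1\}$, and accept if $r_t(z)^{\mathrm T}r_t(z')\ge\theta$.

**Theorem 3.1.** *For $\gamma\in(0,1]$, set*
$$m=\lfloor\gamma^{-2}\rfloor,\qquad q=m+1,\qquad \theta=\tfrac12\left(\gamma^2-\tfrac1q\right)>0,\qquad c=\frac{\theta^2}{2q}.$$
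*For every $k$, there is a verifier with at most $k^c$ cohort classes such that*
$$\mathrm{FAR}\le\frac{3}{\theta^2k^{c}},\qquad \mathrm{TAR}\ge\frac1m-\frac{e^m}{m}\left(\Delta_{k,q}(\phi,\gamma)+\frac{2}{\theta\sqrt k}\right).$$

The number $q$ of samples per class cannot be reduced. Suppose that every class is uniform on the same large orthonormal set, so that $\mathrm{TAR}=\mathrm{FAR}$. Groups of $m$ samples still have margin $1/\sqrt m\ge\gamma$ with high probability.

### 3.2 Margins above $1/\sqrt2$

When $\gamma>1/\sqrt2$ we have $m=1$, so both errors can vanish, but the exponent $c$ is small. To reach FAR of order $1/k$, we must narrow the possible partners of a feature to a bounded number among about $k$ candidates. The next theorem does this without labels.

**Theorem 3.2.** *Let $\gamma\in(1/\sqrt2,1]$ and $\kappa=\gamma-1/\sqrt2$. For any $z_1,\dots,z_N\in\mathbb S^{d-1}$, there is a graph $G$ on $\{1,\dots,N\}$ of maximum degree less than $8/\kappa$ with the following property. Take any $\gamma$-separable family of disjoint pairs from the list, and let $u$ be the number of indices that it leaves uncovered. Then at least*
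$$\frac{\kappa N}{8}-u-\frac12$$
*of its pairs are edges of $G$.*

One graph serves all pairings and all prototypes at once. To build it, we subtract a diffuse average of the features from each $z_i$, obtaining a vector $g_i$. The margin forces $\|g_i+g_j\|$ to average at least about $2\gamma$ over true partners. A minimax argument chooses the averages so that every diffuse pairing has mean square $\|g_i+g_j\|^2$ at most $2$. The two requirements separate exactly when $2\gamma>\sqrt2$.

We now apply the theorem repeatedly to the pairs that it has missed, in the spirit of boosting (Schapire, 1990). The query is included in the computation, so that both errors can be bounded by exchangeability, as in conformal prediction (Vovk et al., 2005).

**Peeling Verifier.** The cohort consists of two samples from each of $n$ classes and one sample from each of $\ell$ further classes. Start with all cohort features and the two query features, and repeat the following steps $T$ times.

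1. Build the graph of Theorem 3.2 on the current features.
2. Accept if the query pair is an edge.
3. Delete every same-class cohort pair that is an edge.

Reject if no round accepts.

**Theorem 3.3.** *Let $\gamma\in(1/\sqrt2,1]$, $\kappa=\gamma-1/\sqrt2$ and $\eta\in(0,1)$. For every $k$, there is a verifier with at most $k$ cohort classes such that*
$$\mathrm{FAR}\le\frac{1280\log(2/\eta)}{\kappa^3\eta\,k},\qquad \mathrm{TAR}\ge1-\eta-\frac8\kappa\,\Delta_{k,2}(\phi,\gamma).$$

In $K$-way one-shot classification, we receive one sample from each of $K$ fresh classes and must label a new sample from one of them.

**Corollary 3.4.** *Take $\gamma,\kappa,\eta$ as in Theorem 3.3, and assume the hypotheses of Lemma 2.1 with $q=2$. There is a $K$-way one-shot classifier with at most $k$ cohort classes for which the following holds. With probability at least $1-\delta$ over the training set, for all $\phi\in\Phi$ and all $W$, its error is at most*
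$$\eta+\frac8\kappa\left(2\hat L_{\gamma+4\varepsilon}(\phi,W)+\sqrt{\frac{\log(|\Psi|/\delta)}{2k}}\right)+\frac{1280\log(2/\eta)}{\kappa^3\eta}\cdot\frac{K-1}{k}.$$

Neither the margin loss nor the complexity term is multiplied by $K$. This is what allows $K$ to be proportional to $k$.

## 4 Lower Bounds

In this section the inputs are unit vectors, $\phi$ is the identity, and the dimension may grow with $k$. A *procedure* is any randomized rule that sees the query and the entire distributions of $2k$ independent classes. It therefore has at least the information in the training set and the cohort. Its rates are averaged over these classes.

Call a population *$(k,\gamma,\zeta)$-separable* if the supports of $k$ independent classes are $\gamma$-separable with probability at least $1-\zeta$. For such a population, $\Delta_{k,q}\le\zeta$ for every $q$.

**Theorem 4.1.** *Fix $k\ge2$, $\zeta\in(0,1)$, $\gamma>0$ and a procedure. In each case below, some $(k,\gamma,\zeta)$-separable population satisfies the stated inequality.*

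*(a) If $\gamma\le1$:* $\quad\mathrm{TAR}\le1/\lfloor\gamma^{-2}\rfloor+\mathrm{FAR}+\zeta$.

*(b) If $\gamma\le\sqrt{2/3}$:* $\quad4(1-\mathrm{TAR})+64k\,\mathrm{FAR}\ge1$.

*(c) If $\gamma\le1/7$:* $\quad\mathrm{TAR}\le\zeta+Ck^{40\gamma^2}\,\mathrm{FAR}$, *where $C$ depends only on $\gamma$ and $\zeta$.*

**The Exact Guarantee.** Suppose that $\Phi$ has metric entropy $o(k)$, that $n_j>\gamma^{-2}$, and that training reaches $\gamma_{\min}\ge\gamma$. For small $\varepsilon>0$, the margin $\gamma-4\varepsilon$ gives the same value of $m$ as $\gamma$. Apply Lemma 2.1 and Theorem 3.1 at that margin. With high probability, they give $\mathrm{FAR}\to0$ and $\mathrm{TAR}\ge1/m-o(1)$. Part (a) shows that $1/m$ cannot be improved.

Part (b) matches the order $1/k$ of Theorem 3.3 for fixed $\eta<1/4$. Part (c) shows that any exponent in Theorem 3.1 must tend to zero with $\gamma$. The constructions for (a) and (b) have orthogonal prototypes, so a class margin of $90^\circ$ does not help in either case.

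Finally, the usual scoring rule cannot replace our verifiers.

**Proposition 4.2.** *Let $B\ge2$ be an integer and $\gamma=\sqrt{B/(2B-1)}>1/\sqrt2$. For all $k$ and $\zeta>0$, there is a $(k,\gamma,\zeta)$-separable population on which every rule "accept if $z^{\mathrm T}z'\ge\tau$" has $\mathrm{FAR}\ge1/B$ or $\mathrm{TAR}\le1/B$.*

## 5 Conclusion

In a closed-set bound, enlarging a positive margin improves a constant factor. On unseen classes it changes what can be guaranteed at all. The worst-case true accept rate climbs through $\dots,\frac13,\frac12,1$, and reaches $1$ when the margin passes $1/\sqrt2$. This gives a statistical reason to keep enlarging the sample margin after the training classes have been separated.

Our results are worst-case statements. The constants are far from practical, the peeling verifier solves several saddle-point problems per query, and Lemma 2.1 is vacuous when $\log|\Psi|$ is much larger than $k$. The optimal order of FAR remains open outside $1/\sqrt2<\gamma\le\sqrt{2/3}$.

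## Appendix A: Proofs

### Proof of Lemma 2.1

Fix $\psi\in\Psi$. Select $q$ of the training samples of each class uniformly without replacement, and compute $Y$ for their $\psi$-features at margin $\gamma+2\varepsilon$. Let $\bar Y_\psi$ be the average of $Y$ over this selection. Then $\mathbb E\bar Y_\psi=k\Delta_{k,q}(\psi,\gamma+2\varepsilon)$.

Replacing one class and its samples changes $\bar Y_\psi$ by at most $1$, because that class can always be removed. The bounded differences inequality (McDiarmid, 1989) gives $\Pr[\bar Y_\psi<\mathbb E\bar Y_\psi-t]\le e^{-2t^2/k}$. Hence, with probability at least $1-\delta$, every $\psi\in\Psi$ satisfies
$$\Delta_{k,q}(\psi,\gamma+2\varepsilon)\le\frac{\bar Y_\psi}{k}+\sqrt{\frac{\log(|\Psi|/\delta)}{2k}} .$$

Given $\phi$ and $W$, choose $\psi$ within $\varepsilon$ of $\phi$. Passing between the two maps changes each margin by at most $2\varepsilon$, so $\Delta_{k,q}(\phi,\gamma)\le\Delta_{k,q}(\psi,\gamma+2\varepsilon)$. Now remove every class that has a selected sample with $(\phi,W)$-margin below $\gamma+4\varepsilon$. The remaining $\psi$-features are $(\gamma+2\varepsilon)$-separable, so $\bar Y_\psi\le qk\hat L_{\gamma+4\varepsilon}(\phi,W)$. ∎

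### Proof of Theorem 3.1

If $k^c<3$, the bound on FAR exceeds $1$ and we always accept. Otherwise we use the residual verifier with $n=\lfloor k^c\rfloor-1\ge k^c/3$.

**False accepts.** If $\|u_t\|\le1$, an update at step $t$ decreases the squared norm of the residual by at least $2\theta^2-\theta^2=\theta^2$. By induction, all residuals and all $u_t$ have norm at most $1$, and each $z$ is updated at most $\theta^{-2}$ times.

Let $z,z'$ come from independent classes. Given $z,y_1,\dots,y_t$, the features $z'$ and $y_{t+1}$ have the same law. The acceptance probability at time $t$ therefore equals the probability that $z$ is updated at step $t+1$. Averaging over $t$ gives
$$\mathrm{FAR}\le\frac1{\theta^2n}\le\frac3{\theta^2k^c}.$$

**Few groups are unlinked.** Fix the cohort and $t$. Call a group *unlinked* if no pair of its entries is accepted. Draw $k$ fresh groups of size $q$, and remove $Y$ of them so that the rest are $\gamma$-separable with prototypes $w_i$.

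Write the mean of group $i$ as $\bar z_i=\bar r_i+o_i$, where $\bar r_i$ is its mean residual. The vector $z-r_t(z)$ is determined by the set of steps at which $z$ was updated. So the offset $o_i$ takes at most $(n+1)^{q/\theta^2}\le\sqrt k$ values. For an unlinked group,
$$\|\bar r_i\|^2\le\frac1q+\theta=\gamma^2-\theta .$$

Let $J$ be a nonempty set of remaining unlinked groups with a common offset, and let $\bar w$ be the mean of their prototypes. We have $\sum_{i\in J}(w_i-\bar w)=0$ and $\sum_{i\in J}\|w_i-\bar w\|^2\le|J|$. Separability and the Cauchy–Schwarz inequality give
$$\gamma(|J|-1)\le\sum_{i\in J}\bar z_i^{\mathrm T}(w_i-\bar w)=\sum_{i\in J}\bar r_i^{\mathrm T}(w_i-\bar w)\le|J|\sqrt{\gamma^2-\theta}.$$
Thus $|J|\le\gamma/(\gamma-\sqrt{\gamma^2-\theta})\le2/\theta$. At most $Y+2\sqrt k/\theta$ of the $k$ groups are unlinked, and so
$$\Pr[\text{a fresh group is unlinked}]\le\Delta_{k,q}(\phi,\gamma)+\frac2{\theta\sqrt k}.\tag{A.1}$$

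**From groups to pairs.** We use the counting argument of Moon & Moser (1962). Fix a class. Let $p$ be the probability that two of its samples are accepted, and let $a_j$ be the probability that $j$ independent samples are unlinked. Then $a_1=1$ and $a_2=1-p$.

For $j\ge2$, let $X$ count the unlinked $j$-subsets of $j+1$ independent samples. If some pair is accepted, then $X\le2$. Otherwise $X=j+1$. Hence
$$\mathbb E[X(X-2)]\le(j+1)(j-1)a_{j+1}.$$
Also $\mathbb EX=(j+1)a_j$. Two distinct $j$-subsets share $j-1$ samples. Conditioning on these and applying Cauchy–Schwarz gives $\mathbb E[X(X-1)]\ge(j+1)j\,a_j^2/a_{j-1}$ whenever $a_{j-1}>0$. Together,
$$(j-1)a_{j+1}\ge j\,a_j^2/a_{j-1}-a_j .$$

If $p<1/m$, induction yields $a_{j+1}\ge(1-jp)a_j>0$ for $1\le j\le m$. Therefore
$$a_q\ge(1-mp)\prod_{j=1}^{m-1}\left(1-\frac jm\right)=(1-mp)\frac{m!}{m^m}\ge(1-mp)e^{-m}.$$
So $p\ge1/m-(e^m/m)a_q$, which also holds trivially when $p\ge1/m$. Average over the class, apply (A.1), and average over the cohort and $t$. ∎

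### Proof of Theorem 3.2

Put $b=\kappa/4$, and let $Z$ be the matrix with rows $z_i^{\mathrm T}$. Define two nonempty compact convex sets of symmetric, entrywise nonnegative $N\times N$ matrices:
$$\mathcal P=\{P:\ P\mathbf 1\le\mathbf 1,\ P_{ij}\le b\},\qquad \mathcal Q=\Big\{Q:\ Q\mathbf 1=\mathbf 1,\ \sum_i\max_jQ_{ij}\le bN+1\Big\}.$$
Let
$$F(Q,P)=\operatorname{tr}\big(Z^{\mathrm T}(I-Q)(I+P)(I-Q)Z\big).$$
Every $P\in\mathcal P$ has operator norm at most $1$, so $I+P\succeq0$. Thus $F$ is continuous, convex in $Q$ and affine in $P$. By the minimax theorem (Sion, 1958), there is a saddle point $(Q^*,P^*)$:
$$F(Q^*,P)\le F(Q^*,P^*)\le F(Q,P^*)\qquad(P\in\mathcal P,\ Q\in\mathcal Q).$$

Join $i\ne j$ in $G$ when $P^*_{ij}>b/2$. The row sums of $P^*$ are at most $1$, so all degrees are less than $2/b=8/\kappa$. Put $g_i=z_i-\sum_jQ^*_{ij}z_j$, and note that $\|g_i\|\le2$.

**Step 1: the saddle value is at most $N$.** Let $v=\mathbf 1-P^*\mathbf 1\in[0,1]^N$ and
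$$A=P^*+\frac{vv^{\mathrm T}}{\mathbf 1^{\mathrm T}v},$$
omitting the last term if $v=0$. Then $A$ is symmetric and stochastic, and $A\succeq P^*$. The row maxima of the added term sum to at most $1$, so $A\in\mathcal Q$.

The columns of $A$ sum to $1$, so $(A^2)_{ij}\le\max_lA_{il}$. Hence $A^2\in\mathcal Q$, and $Q=(A+A^2)/2\in\mathcal Q$. Every eigenvalue $\lambda$ of $A$ lies in $[-1,1]$, where
$$(1+\lambda)\left(1-\frac{\lambda+\lambda^2}2\right)^2=(1-\lambda^2)\left(1-\frac{\lambda^2(3+\lambda)}4\right)\le1 .$$
It follows that $(I-Q)(I+A)(I-Q)\preceq I$, and therefore
$$F(Q^*,P^*)\le F(Q,P^*)\le F(Q,A)\le\operatorname{tr}(Z^{\mathrm T}Z)=N .$$

**Step 2: an upper bound from the missed pairs.** Let $\mathcal M$ be a $\gamma$-separable family of disjoint pairs, and suppose that $h$ of them are edges of $G$. Let $\mathcal M'$ consist of the others, and let $S$ be its adjacency matrix.

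On the support of $S$ we have $P^*_{ij}\le b/2$, so $(1-b/2)P^*+(b/2)S\in\mathcal P$. Since $F$ is affine in its second argument, the saddle inequality gives $F(Q^*,S)\le F(Q^*,P^*)$. Thus
$$\sum_{\{i,j\}\in\mathcal M'}\|g_i+g_j\|^2\le F(Q^*,S)\le N .$$
Using $|\mathcal M'|\le N/2$ and Cauchy–Schwarz,
$$\sum_{\{i,j\}\in\mathcal M}\|g_i+g_j\|\le\frac N{\sqrt2}+4h.\tag{A.2}$$

**Step 3: a lower bound from the margin.** For a covered index $i$, let $w_i$ be the prototype of its pair. For an uncovered index, put $w_i=0$. As $Q^*$ is symmetric and stochastic,
$$\sum_{\{i,j\}\in\mathcal M}\|g_i+g_j\|\ge\sum_iw_i^{\mathrm T}g_i=\sum_{i,j}Q^*_{ij}\,(w_i-w_j)^{\mathrm T}z_i .$$
The weights $Q^*_{ij}$ sum to $N$, and the factor $(w_i-w_j)^{\mathrm T}z_i$ falls into one of three cases.

- If $i$ and $j$ lie in different pairs, it is at least $\gamma$.
- If they lie in the same pair, including when $i=j$, it is $0$. These terms have total weight at most $2(bN+1)$.
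- If either index is uncovered, it is at least $-1$. These terms have total weight at most $2u$.

Since $\gamma\le1$, the sum is at least $\gamma N-2(bN+1)-4u$. Comparing with (A.2),
$$4h\ge(\kappa-2b)N-4u-2=\frac{\kappa N}2-4u-2 .\qquad∎$$

### Proof of Theorem 3.3

If $\kappa\eta k<16$, the bound on FAR exceeds $1$ and we always accept. Otherwise we use the peeling verifier with
$$n=\lfloor k/2\rfloor,\qquad \ell+1=\lfloor\kappa\eta k/16\rfloor,\qquad T=\lceil4\kappa^{-1}\log(2/\eta)\rceil .$$
Then $n+\ell\le k$, $\ \ell+1\ge\kappa\eta k/32$, and $T\le5\kappa^{-1}\log(2/\eta)$.

To make the construction symmetric, give every feature an independent uniform tag in $[0,1]$. In each round, order the current features by their tags and use the lexicographically least saddle point. The graph then depends only on the set of tagged features.

**False accepts.** Let the query features come from independent classes. Together with the $\ell$ single cohort features, they form $\ell+2$ i.i.d. tagged features, none of which is ever deleted.

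Run all $T$ rounds without stopping. This process does not depend on which two of these features form the query. In the union of its graphs, $z$ has at most $8T/\kappa$ neighbors. By exchangeability, each of the other $\ell+1$ features is equally likely to be one of them. Hence
$$\mathrm{FAR}\le\frac{8T}{\kappa(\ell+1)}\le\frac{1280\log(2/\eta)}{\kappa^3\eta k}.$$

**False rejects.** Now let the query come from one class, so that there are $n+1$ i.i.d. same-class pairs. Consider the process that runs for $T$ rounds and deletes each of these pairs, including the query, as soon as it is an edge. It agrees with the verifier until the verifier accepts. So the verifier rejects exactly when the query survives all rounds.

Let $p_t$ be the number of pairs left after $t$ rounds. The process treats all $n+1$ pairs alike, so
$$1-\mathrm{TAR}=\frac{\mathbb E[p_T]}{n+1}.$$

Let $Y$ be the least number of the $n+1$ pairs whose removal leaves a $\gamma$-separable family. Separability passes to subfamilies. Viewing these pairs as a uniformly random subset of $k$ i.i.d. pairs therefore gives $\mathbb E[Y]/(n+1)\le\Delta_{k,2}(\phi,\gamma)$.

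After $t$ rounds there are $2p_t+\ell$ features. The surviving members of the separable family leave at most $\ell+2Y$ of them uncovered. By Theorem 3.2,
$$p_{t+1}\le\left(1-\frac\kappa4\right)p_t+\ell+2Y+\frac12 .$$
Iterating and taking expectations,
$$1-\mathrm{TAR}\le e^{-\kappa T/4}+\frac4\kappa\cdot\frac{\ell+1/2}{n+1}+\frac8\kappa\,\Delta_{k,2}(\phi,\gamma).$$
Each of the first two terms is at most $\eta/2$. ∎

### Proof of Corollary 3.4

Run the verifier of Theorem 3.3 on the new sample and each of the $K$ labelled samples. Output the accepted class if it is unique. An error requires a false reject or one of $K-1$ false accepts, so its probability is at most $1-\mathrm{TAR}+(K-1)\mathrm{FAR}$. Apply Theorem 3.3 and Lemma 2.1. ∎

### Proof of Theorem 4.1

In (a) and (b) we choose the population at random. The claimed inequalities are linear in TAR and FAR, so it suffices to prove them on average.

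**(a)** Let $m=\lfloor\gamma^{-2}\rfloor$, and partition an orthonormal basis of $\mathbb R^{mB}$ uniformly at random into $B$ blocks of size $m$. A class is the uniform distribution on a uniformly chosen block. Its prototype is the normalized sum of the block. Distinct blocks have margin $1/\sqrt m\ge\gamma$, and all classes drawn are distinct with probability $1-o(1)$ as $B\to\infty$.

The inequality is trivial for $m=1$, so let $m\ge2$. Condition on all classes being distinct. A same-class query repeats one vector with probability $1/m$. Otherwise, given the observed classes, it is a uniform ordered pair of distinct unobserved basis vectors. A different-class query has this same conditional law. Hence, on average, $\mathrm{TAR}\le1/m+\mathrm{FAR}+o(1)$. Take $B$ large.

**(b)** Take orthonormal vectors $u_c$ and $e_{c,a}$ for $c,a\in\{1,\dots,B\}$, where $B\ge2$, and put
$$x_{c,a}=\sqrt{1/3}\,u_c+\sqrt{2/3}\,e_{c,a}.$$
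The population is determined by $M=4k$ independent uniform values $c_1,\dots,c_M\in\{1,\dots,B\}$. A class has one of two equally likely types.

- *Type I.* Choose $c$ and $a\ne a'$ uniformly. The class is uniform on $\{x_{c,a},x_{c,a'}\}$, and its prototype is their normalized sum.
- *Type II.* Choose an index $l\le M$ and $a$ uniformly. The class is the point mass at $x_{c_l,a}$, and its prototype is $e_{c_l,a}$.

Every sample has inner product $\sqrt{2/3}$ with its own prototype. Fix any $c_1,\dots,c_M$ and draw $k$ classes. With probability $1-o(1)$ as $B\to\infty$, the type I values of $c$ are distinct and avoid all $c_l$, and the type II values of $a$ are distinct. Every sample is then orthogonal to the other prototypes. So the population is $(k,\gamma,\zeta)$-separable for large $B$.

Call $(x_{c,a},x_{c,a'})$ a *reference query* when $c$ and $a\ne a'$ are uniform and independent of the observed classes. Let $\alpha$ be its average acceptance probability. A same-class query is a reference query with probability $1/4$, so on average
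$$1-\mathrm{TAR}\ge(1-\alpha)/4 .$$

Next, condition on the observed classes and the indices $l$ that they use. At least $M/2$ indices are unused, and their values $c_l$ are still uniform. Consider the event that two fresh classes both have type II, share an unused index, and have different values of $a$. Its probability is at least
$$\frac14\cdot\frac1{2M}\cdot\frac12=\frac1{64k}.$$
On this event they produce a reference query. Hence, on average, $\mathrm{FAR}\ge\alpha/(64k)$. Combining the two inequalities eliminates $\alpha$ and proves (b).

**(c)** Choose integers $b<L$, depending only on $\gamma$ and $\zeta$, such that $\lambda=b/L\in[4\gamma^2,5\gamma^2]$ and $\lambda b\ge1/\zeta$. Put $A=\lceil(2^Lk^2/\zeta)^{2/b}\rceil$. A class is indexed by a uniform word $\omega\in\{1,\dots,A\}^L$. With orthonormal vectors $e_{l,a}$, its samples and prototype are
$$z=b^{-1/2}\sum_{l\in S}e_{l,\omega_l},\qquad w=L^{-1/2}\sum_{l=1}^Le_{l,\omega_l},$$
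where $S$ is a uniform $b$-subset of the positions.

Two independent words agree in more than $b/2$ positions with probability at most $2^LA^{-b/2}\le\zeta/k^2$. If no two of $k$ words do so, all margins are at least $\sqrt\lambda/2\ge\gamma$. Thus the population is $(k,\gamma,\zeta)$-separable.

For a query with position sets $S$ and $S'$, the likelihood ratio of the same-class law to the different-class law is at most $A^{|S\cap S'|}$. The overlap $|S\cap S'|$ is hypergeometric, with mean $\lambda b$ and variance at most $\lambda b$. By Chebyshev's inequality, it exceeds $2\lambda b$ with probability at most $\zeta$. The observed classes are independent of the query, so
$$\mathrm{TAR}\le\zeta+A^{2\lambda b}\,\mathrm{FAR}.$$
Finally, $A^{2\lambda b}\le Ck^{8\lambda}\le Ck^{40\gamma^2}$. ∎

### Proof of Proposition 4.2

Let $v_1,\dots,v_B$ be unit vectors with pairwise inner products $-1/(B-1)$. Let $e_1,\dots,e_D$ be orthonormal and orthogonal to all $v_a$. A class is a uniform index $i\le D$, and its samples are
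$$\gamma e_i+\sqrt{1-\gamma^2}\,v_a$$
with $a$ uniform. With prototypes $e_i$, distinct classes have margin $\gamma$. So the population is $(k,\gamma,\zeta)$-separable for large $D$.

Put $\tau_0=1-\gamma^2=(B-1)/(2B-1)$. With probability $1-1/B$, a same-class query has inner product
$$\gamma^2-\frac{1-\gamma^2}{B-1}=\tau_0 .$$
With probability $1/B$, a different-class query shares its value of $a$ and has inner product at least $\tau_0$. Thus $\tau>\tau_0$ gives $\mathrm{TAR}\le1/B$, and $\tau\le\tau_0$ gives $\mathrm{FAR}\ge1/B$. ∎
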